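# Piloted Island Particle Filters: Parallel Particle Markov Chain Monte Carlo without Interaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel particle filters for particle Markov chain Monte Carlo exchange particles throughout the run, because averaging independent filters gives a marginal likelihood estimate whose relative variance is exponential in the data length $n$. We show that the exchange can be removed entirely. We construct a positive unbiased estimator for which the processors share a random seed, send no messages while running, and return one number each. It needs a simulator of the signal but no transition densities. Under exponential forgetting it has the same lognormal limit as a single fully interacting bootstrap filter, with speed-up $(1-o(1))P$ on any $P=o(n/\log^2 n)$ processors. We also show that the processors must have particles in common. If polynomially many processors each propagate only their own particles, then every general-purpose unbiased estimator with bounded relative variance needs order $n^2/\log n$ simulations per processor. With the shared seed, $O(n\log^3 n)$ suffice.

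## 1. Introduction

Particle Markov chain Monte Carlo (PMCMC) [1] permits exact Bayesian inference for hidden Markov models whose signal can only be simulated. Its most common form, the particle marginal Metropolis–Hastings (PMMH) algorithm, needs a fresh non-negative unbiased estimate of the marginal likelihood at every iteration. For $n$ observations, a bootstrap particle filter (BPF) needs order $n$ particles to keep the relative variance of this estimate bounded. An iteration then costs order $n^2$ simulations, which makes parallel implementation important.

The simplest parallel scheme averages the estimates of independent BPFs (IBPF). Whiteley, Lee and Heine [21, Section 5] and Heine [11, Section 3.1] showed that, at a fixed filter size, this requires exponentially many filters. The established remedy is to let the filters interact, as in the island filter [20], $\alpha$SMC [19, 21] and the augmented island resampling particle filter (AIRPF) [11, 12]. These algorithms limit the communication in various ways, but all of them communicate repeatedly as they pass through the data. This paper asks whether PMCMC needs such communication at all.

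### 1.1. Contributions

Our first contribution is the *piloted island particle filter* (PIPF). Every processor computes the same inexpensive pilot trajectory from a common seed. It then runs short independent filters started on that trajectory and returns one number. The product of these numbers is an unbiased estimate of the marginal likelihood, with no mixing assumption (Theorem 2.1). The communication is that of IBPF: one broadcast at the start and one scalar reduction at the end.

Our second and main contribution is that, for models that forget exponentially fast, removing the interaction has no asymptotic cost. PIPF has the same limiting error distribution as one fully interacting BPF, including the variance constant, and it divides the number of simulations by $(1-o(1))P$ on $P=o(n/\log^2 n)$ processors (Theorems 2.2 and 2.5). Unbiased estimators that treat time segments separately were given by Chan, Heng and Jasra [3] and by Corenflos, Chopin and Särkkä [5]. Both join the segments by evaluating the transition density, so they do not apply to signals that can only be simulated. We know of no earlier non-interacting unbiased estimator with linear speed-up in that setting.

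Our third contribution identifies why independent filters fail. The arguments of [11, 21] concern one estimator, the plain average. Theorem 3.1 covers every simulation algorithm that is unbiased over a class of strongly mixing models. It shows that accuracy requires order $n^2/\log n$ particles to descend from a single initial particle. Interaction is one way to produce such a common ancestor, and a shared seed is another.

The algorithm combines several known devices: block sampling with lookahead [7, 14], a particle filter used as a proposal [17], and rejection control [15]. It also uses conditional filters to estimate reciprocal normalising constants [1, 13] and pools them with unconditional ones, as in [18]. The lower bound uses Halmos's uniqueness argument for symmetric unbiased estimators [10] and the Chapman–Robbins inequality [4].

### 1.2. Formal problem statement

Let $(X_p)_{p\ge0}$ be a Markov chain on $(\mathbb X,\mathcal X)$ with initial law $\pi_0$ and kernels $K_p$, and put $K_0(x,\cdot)=\pi_0$. The observations are fixed and enter through bounded, strictly positive likelihood functions $g_p$. We wish to estimate
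$$Z_n=\mathbb E\Big[\prod_{p=0}^{n-1}g_p(X_p)\Big].$$
We can evaluate $g_p$ and draw from $K_p(x,\cdot)$. One such draw is a *call*, and cost is counted in calls.

Write $Q_p(x,dx')=g_{p-1}(x)K_p(x,dx')$ and $Q_{p,q}=Q_{p+1}\cdots Q_q$, with $Q_{p,p}=\mathrm{Id}$. Define
$$f_{p,q}=Q_{p,q}(1),\qquad \Phi_{p,q}(\mu)=\frac{\mu Q_{p,q}}{\mu(f_{p,q})},\qquad \pi_p=\Phi_{0,p}(\pi_0).$$
Our efficiency results use the following hypothesis, taken from [2].

**Assumption 1.** There are $\delta,a<\infty$ and $\rho\in(0,1)$ such that, for all $p\le q$, states $x,x'$, probability measures $\mu,\nu$ and bounded measurable $\varphi$,
$$g_p(x)\le\delta g_p(x'),\qquad |\Phi_{p,q}(\mu)(\varphi)-\Phi_{p,q}(\nu)(\varphi)|\le a\rho^{q-p}\operatorname{osc}(\varphi).$$

The second inequality follows from the condition $K_p(x,\cdot)\le\epsilon K_p(x',\cdot)$ used in [11, 21]; see [6, Section 4.3]. By [2, Lemma 3.1], Assumption 1 gives a constant $\kappa\ge1$ with
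$$f_{p,q}(x)\le\kappa f_{p,q}(x')\qquad\text{for all }p\le q\text{ and }x,x'.\tag{1}$$
It follows that, for $p\le t\le u$ and any probability measure $\mu$,
$$\Big|\log\frac{\mu(f_{p,u})}{\mu(f_{p,t})}-\log\frac{Z_u}{Z_t}\Big|\le a\kappa\rho^{t-p},\tag{2}$$
because the two ratios are $\Phi_{p,t}(\mu)(f_{t,u})$ and $\Phi_{p,t}(\pi_p)(f_{t,u})$.

Our benchmark is the estimate $Z_n^N$ of one BPF with $N$ particles. Put
$$v(\mu,f)=\frac{\mu(f^2)}{\mu(f)^2}-1,\qquad v_{p,n}=v(\pi_p,f_{p,n})\le\kappa,\qquad \sigma_n^2=\sum_{p=0}^{n-1}v_{p,n}.$$
Suppose that Assumption 1 holds, that $N/n$ has a finite positive limit, and that $\sigma_n^2/N\to\sigma^2>0$. Then, by [2, Theorem 1.1],
$$\log(Z_n^N/Z_n)\Longrightarrow\mathcal N(-\sigma^2/2,\sigma^2).\tag{3}$$

Throughout, $\|\cdot\|_r$ is the $L^r$ norm. The positive constants $c,C$ depend only on $\delta,a,\rho$ and may change from line to line, and $C_r$ may also depend on $r$.

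### 1.3. Organisation

Section 2 defines PIPF and analyses its bias, variance and cost. Section 3 proves the lower bound for processors without a common ancestor. Section 4 gives the consequences for PMMH.

## 2. Piloted Island Particle Filter

For $s<t$, an *island on $[s,t)$ from $x$* is a BPF with $M$ particles, where $x$ plays the role of the state at time $s-1$. Given the past, its particles $\xi_p^1,\dots,\xi_p^M$ are i.i.d. with law $\mu_p$, where
$$\mu_s=K_s(x,\cdot),\qquad \eta_p=\frac1M\sum_{i=1}^M\delta_{\xi_p^i},\qquad \mu_{p+1}=\Phi_{p,p+1}(\eta_p).$$
As usual, a draw from $\mu_{p+1}$ is made by selecting a parent with probability proportional to $g_p$ and moving it by $K_{p+1}$. The island returns the *weight* $W=\prod_{p=s}^{t-1}\eta_p(g_p)$. It also returns the ancestral line $\zeta$ of one final particle, selected with probability proportional to $g_{t-1}$.

In a *conditional island* with reference path $z=(z_s,\dots,z_{t-1})$, we set $\xi_p^1=z_p$ and generate the other particles as before. Its weight is given by the same formula, and we write $\mathbb E^z$ for its expectation. An island of either kind on an empty interval has weight 1.

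PIPF has integer parameters $m,M,\ell\ge1$ with $\ell^2\le M\le n$. Set
$$N=mM,\quad B=\lfloor M/\ell\rfloor,\quad J=\lceil n/B\rceil,\quad t_j=\min(jB,n),\quad u_j=\min(t_j+\ell,n).$$
Block $j$ is the interval $[t_{j-1},t_j)$, and $[t_j,u_j)$ is its lookahead. We shall often use
$$\ell\le B,\qquad \frac M{2\ell}\le B\le\frac M\ell,\qquad JB\le2n.$$

**Algorithm 1 (PIPF).** Each island below uses fresh randomness.

*Pilot stage.* Every processor runs this stage with the same seed. Let $x_0$ be arbitrary. For $j=1,\dots,J$:

1. Run an island on $[t_{j-1},u_j)$ from $x_{j-1}$, and let $\tau_j$ be four times its weight.
2. Run up to $\ell$ further such islands, accepting one of weight $W$ with probability $\min(1,W/\tau_j)$. Keep the first accepted island. If all $\ell$ are rejected, run one more and keep it. Denote the output of the kept island by $(W_j,\zeta_j)$.
3. Split $\zeta_j$ into $y_j$ on $[t_{j-1},t_j)$ and $z_j$ on $[t_j,u_j)$. Let $x_j$ be the last state of $y_j$.
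4. Let $V_j^1$ be the weight of a conditional island on $[t_j,u_j)$ from $x_j$, with reference path $z_j$.

*Main stage.* The blocks are divided evenly among the $P$ processors, which now use independent seeds. For each of its blocks $j$, a processor does the following.

5. Generate weights $U_j^1,\dots,U_j^m$ of islands on $[t_{j-1},u_j)$ from $x_{j-1}$, and weights $V_j^2,\dots,V_j^m$ of islands on $[t_j,u_j)$ from $x_j$.
6. Set $H_j=m^{-1}\sum_{k=1}^mV_j^k$ and
$$F_j=\begin{cases}\max(1,W_j/\tau_j)\,\dfrac1m\displaystyle\sum_{k=1}^m\min(U_j^k,\tau_j)&\text{if an island was accepted in step 2},\\[2mm] W_j&\text{otherwise.}\end{cases}$$

*Output.* Each processor returns the product of $F_j/H_j$ over its blocks. The result is
$$\widehat Z_n=\prod_{j=1}^J\frac{F_j}{H_j},\qquad \widehat X=(y_1,\dots,y_J).$$

Equivalently, one processor may run the pilot stage and broadcast its output once.

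To see why the method works, note that $F_{j+1}$ and $H_j$ are both estimates started from $x_j$. By (2), the ratio of their targets is almost $Z_{u_{j+1}}/Z_{u_j}$, whatever the value of $x_j$. Step 2 makes the pilot an almost exact draw from the posterior on its window, so its own noisy weight rarely enters $F_j$. Essentially all of the remaining noise is averaged over $m$ islands.

### 2.1. Lack-of-bias

With the convention $z_{s-1}=x$, define
$$\Gamma_{s,t}(x,dz)=\prod_{p=s}^{t-1}K_p(z_{p-1},dz_p)\,g_p(z_p),\qquad h_{s,t}(x)=\int\Gamma_{s,t}(x,dz)=K_s(f_{s,t})(x).$$
The measure $\Gamma_{0,n}$ does not depend on $x$. It equals $Z_n$ times the posterior law of $(X_0,\dots,X_{n-1})$.

We use the basic identity of [1, Section 4]: for an island on $[s,t)$ from $x$ and measurable $\psi\ge0$,
$$\mathbb E[W\psi(\zeta,W)]=\int\Gamma_{s,t}(x,dz)\,\mathbb E^z[\psi(z,W)].\tag{4}$$
Indeed, multiplying the law of the island by $W$ cancels the denominators of the selection probabilities along the chosen line. For each of the $M^{t-s}$ possible index sequences of that line, what remains is $M^{-(t-s)}\Gamma_{s,t}(x,dz)$ times the law of a relabelled conditional island.

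**Theorem 2.1.** *For every model and all admissible $m,M,\ell$, we have $\widehat Z_n>0$ and*
$$\mathbb E[\widehat Z_n\varphi(\widehat X)]=\Gamma_{0,n}(\varphi)$$
*for all measurable $\varphi\ge0$. In particular, $\mathbb E[\widehat Z_n]=Z_n$.*

*Proof.* Let $\mathcal F_j$ be generated by the variables of both stages for blocks $1,\dots,j$. Block $j$ depends on $\mathcal F_{j-1}$ only through $x=x_{j-1}$. Condition on $\mathcal F_{j-1}$, drop the index $j$, and write $(s,t,u)=(t_{j-1},t_j,u_j)$. Let $(W',\zeta')$ be the output of an ordinary island on $[s,u)$ from $x$.

Fix $\tau$ and put $\alpha=\mathbb E[\min(1,W'/\tau)]$. Given that an island is accepted, its law has density $\min(1,W'/\tau)/\alpha$ with respect to that of $(W',\zeta')$. The $U^k$ are independent of it, and $\mathbb E[\min(U^k,\tau)]=\tau\alpha$. Hence
$$\mathbb E[F\psi(\zeta)\mid\tau,\text{ acceptance}]=\tau\,\mathbb E[\min(1,W'/\tau)\max(1,W'/\tau)\psi(\zeta')]=\mathbb E[W'\psi(\zeta')].$$
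Given that none is accepted, $(F,\zeta)$ has the law of $(W',\zeta')$, so we get the same value. By (4),
$$\mathbb E[F\psi(\zeta)]=\int\Gamma_{s,t}(x,dy)\int\Gamma_{t,u}(y_*,dz)\,\psi(y,z),$$
where $y_*$ is the last state of $y$.

The variable $H$ is generated from $\zeta$ with fresh randomness. Under $\mathbb E_y$, let $V^1,\dots,V^m$ be the weights of $m$ independent *ordinary* islands on $[t,u)$ from $y_*$, and let $V$ be their average. Applying (4) to the conditional island in step 4, and then exchangeability, gives
$$\mathbb E[F\psi(y,H)]=\int\Gamma_{s,t}(x,dy)\,\mathbb E_y[V^1\psi(y,V)]=\int\Gamma_{s,t}(x,dy)\,\mathbb E_y[V\psi(y,V)].\tag{5}$$
The choice $\psi(y,H)=\varphi(y)/H$ yields
$$\mathbb E\Big[\frac{F_j}{H_j}\varphi(y_j)\,\Big|\,\mathcal F_{j-1}\Big]=\int\Gamma_{t_{j-1},t_j}(x_{j-1},dy)\,\varphi(y).$$
Applying this for $j=J,J-1,\dots,1$ proves the claim. $\square$

### 2.2. Variance and lognormal limit

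Write $\varepsilon=\ell/\sqrt M+1/\ell$.

**Theorem 2.2.** *Under Assumption 1,*
$$\Big|\log\mathbb E\big[(\widehat Z_n/Z_n)^2\big]-\frac{\sigma_n^2}{N}\Big|\le C\Big(\frac{n\varepsilon}{N}+ne^{-c\ell}\Big).\tag{6}$$
*Suppose further that $n\to\infty$ with $n=O(N)$, $\ell/\log n\to\infty$, $\ell^2=o(M)$ and $\sigma_n^2/N\to\sigma^2>0$. Then*
$$\log(\widehat Z_n/Z_n)\Longrightarrow\mathcal N(-\sigma^2/2,\sigma^2),\qquad \mathbb E\big[(\widehat Z_n/Z_n)^2\big]\to e^{\sigma^2}.\tag{7}$$

*Proof.* Define
$$\bar F_j=\frac{F_j}{h_{t_{j-1},u_j}(x_{j-1})},\qquad \bar H_j=\frac{H_j}{h_{t_j,u_j}(x_j)},\qquad D_j=\frac{\bar F_j}{\bar H_j}.$$
Since $h_{0,u_1}=Z_{u_1}$ and $h_{n,n}=1$,
$$\widehat Z_n=Z_{u_1}\prod_{j=1}^{J-1}\frac{h_{t_j,u_{j+1}}(x_j)}{h_{t_j,u_j}(x_j)}\prod_{j=1}^JD_j.$$
If $u_j=n$, the $j$th ratio equals $1=Z_{u_{j+1}}/Z_{u_j}$. Otherwise $u_j-t_j=\ell$, and we apply (2) with $\mu=K_{t_j}(x_j,\cdot)$. Thus, for every realisation,
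$$\Big|\log(\widehat Z_n/Z_n)-\sum_{j=1}^J\log D_j\Big|\le a\kappa n\rho^\ell.\tag{8}$$

Put $s_j^2=\mathbb E[(D_j-1)^2\mid\mathcal F_{j-1}]$ and $b_j=N^{-1}\sum_{p=t_{j-1}}^{t_j-1}v_{p,n}$. By Proposition 2.3 below, $\mathbb E[D_j^2\mid\mathcal F_{j-1}]=1+s_j^2$. The same proposition, together with $|\log(1+s_j^2)-s_j^2|\le s_j^4$ and $B/N\le1/\ell$, gives
$$\big|\log\mathbb E[D_j^2\mid\mathcal F_{j-1}]-b_j\big|\le C(B\varepsilon/N+e^{-c\ell}).$$
The $b_j$ are deterministic and sum to $\sigma_n^2/N$. Successive conditioning, $JB\le2n$ and (8) now give (6), and hence the second limit in (7).

Under the asymptotic hypotheses, Proposition 2.3 shows that the martingale differences $D_j-1$ satisfy
$$\sum_js_j^2\to\sigma^2\quad\text{uniformly},\qquad \sum_j\mathbb E[(D_j-1)^4]\le C\Big(\frac n{N\ell}+ne^{-c\ell}\Big)\to0.$$
These are the conditional variance and Lyapunov conditions of the martingale central limit theorem [9, Corollary 3.1]. Therefore $\sum_j(D_j-1)\Rightarrow\mathcal N(0,\sigma^2)$.

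The fourth moment bound also gives $\max_j|D_j-1|\to0$ in probability and $\sum_j\{(D_j-1)^2-s_j^2\}\to0$ in $L^2$. Expanding the logarithm,
$$\sum_j\log D_j=\sum_j(D_j-1)-\sigma^2/2+o_{\mathbb P}(1),$$
and (8) completes the proof. $\square$

**Proposition 2.3.** *Under Assumption 1, $\mathbb E[D_j\mid\mathcal F_{j-1}]=1$, and*
$$\mathbb E[(D_j-1)^4\mid\mathcal F_{j-1}]\le C\Big(\frac{B^2}{N^2}+e^{-c\ell}\Big),\qquad |s_j^2-b_j|\le C\Big(\frac{B\varepsilon}N+e^{-c\ell}\Big).$$

*Proof.* We use the conditioning and notation of the proof of Theorem 2.1. Taking $\psi(y,H)=h_{t,u}(y_*)/H$ in (5) gives $\mathbb E[D]=1$.

A bar denotes division by $h_{s,u}(x)$ for the threshold and for weights on $[s,u)$, and division by $h_{t,u}(y_*)$ for weights on $[t,u)$. All these intervals have length at most $2B$, so Lemma 2.4 below applies. We also use the Marcinkiewicz–Zygmund inequality
$$\Big\|\frac1m\sum_{k=1}^mY_k\Big\|_r\le \frac{C_r\|Y_1\|_r}{\sqrt m}$$
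for centred i.i.d. variables and $r\ge2$. For $\bar U=m^{-1}\sum_k\bar U^k$, it gives
$$\|\bar U-1\|_r\le C_r\sqrt{B/N}.\tag{9}$$
We shall show that $D$ is close to $\bar U$.

*The numerator.* Generate in advance all the islands that steps 1 and 2 might need, and the $\ell$ uniform variables that decide acceptance. Denote the weights by $W^0$ for the threshold, $W^1,\dots,W^\ell$ for the trials, and $W^{\ell+1}$ for the additional island.

Let $G$ be the event that $\bar W^0,\dots,\bar W^\ell\in[1/2,2]$ and that at least one of the uniform variables is at most $1/16$. By Lemma 2.4(ii),
$$\mathbb P(G^c)\le C(\ell+1)e^{-c\ell}+(15/16)^\ell,$$
which is exponentially small in $\ell$. On $G$ we have $\bar\tau\in[2,8]$, some trial is accepted, and its weight does not exceed $\tau$. Hence, on $G$,
$$0\le\bar U-\bar F\le\frac1m\sum_k\bar U^k\mathbf 1(\bar U^k>2).$$
The right side has $L^8$ norm at most $\|\bar U^1\|_{16}\,\mathbb P(\bar U^1>2)^{1/16}\le Ce^{-c\ell}$. On the whole probability space,
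$$\bar F\le\bar U\Big(1+\sum_{i=1}^\ell\frac{\bar W^i}{\bar W^0}\Big)+\bar W^{\ell+1},$$
so $\|\bar F-\bar U\|_{16}\le C\ell$ by Lemma 2.4(ii). Hölder's inequality on $G^c$ now yields
$$\|\bar F-\bar U\|_8\le Ce^{-c\ell}.\tag{10}$$
By convexity of the reciprocal, we also have
$$\mathbb E[1/\bar F]\le\mathbb E\Big[\frac1m\sum_k\frac1{\bar U^k}+\frac1{\bar\tau}+\frac1{\bar W^{\ell+1}}\Big]\le C.\tag{11}$$

*The denominator.* Under $\mathbb E_y$, the variable $\bar V$ is an average over $m$ independent islands of length at most $\ell$. Thus $\|\bar V-1\|_{32}\le C\sqrt{\ell/N}$, and Jensen's inequality gives $\mathbb E_y[\bar V^{-30}]\le C$. By (5) and Cauchy–Schwarz,
$$\mathbb E\big[\bar F\,|1/\bar H-1|^{16}\big]=\int\Gamma_{s,t}(x,dy)\frac{h_{t,u}(y_*)}{h_{s,u}(x)}\,\mathbb E_y\big[\bar V^{-15}|\bar V-1|^{16}\big]\le C(\ell/N)^8.$$
Using Cauchy–Schwarz again, with (11),
$$\mathbb E\big[|1/\bar H-1|^8\big]\le\mathbb E[1/\bar F]^{1/2}\,\mathbb E\big[\bar F\,|1/\bar H-1|^{16}\big]^{1/2}\le C(\ell/N)^4.\tag{12}$$

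*Conclusion.* We have $D-\bar U=(\bar F-\bar U)+\bar F(1/\bar H-1)$, and $\|\bar F\|_8\le C$ by (9) and (10). Hence (10) and (12) give
$$\|D-\bar U\|_4\le C\big(\sqrt{\ell/N}+e^{-c\ell}\big).$$
With (9) and $\ell\le B\le N$, this proves the fourth moment bound and shows that
$$|\operatorname{Var}D-\operatorname{Var}\bar U|\le C\big(\sqrt{\ell B}/N+e^{-c\ell}\big).$$
By Lemma 2.4(iii) and $\sum_{p=t}^{u-1}v_{p,n}\le\kappa\ell$,
$$|\operatorname{Var}\bar U-b_j|\le C(B/\ell+\ell)/N.$$
The variance bound follows because $\ell\le\sqrt{\ell B}\le\sqrt2\,B\ell/\sqrt M$. $\square$

**Lemma 2.4.** *Let Assumption 1 hold. Consider an island on $[s,t)$ from $x$, with $t\le n$ and $d=t-s\ge1$, and put $\bar W=W/h_{s,t}(x)$.*

*(i) For all real $\lambda$, $\ \mathbb E[\bar W^\lambda]\le\exp\{\kappa^4(\lambda^2+|\lambda|)d/M\}$.*

*(ii) If $d\le2B$, then for all $r\ge1$,*
$$\|\bar W\|_r+\|1/\bar W\|_r\le C_r,\qquad \mathbb P(\bar W\notin[1/2,2])\le Ce^{-c\ell},\qquad \|\bar W-1\|_r\le C_r\sqrt{d/M}.$$

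*(iii) If $d\le2B$, then $\ \big|M\operatorname{Var}\bar W-\sum_{p=s}^{t-1}v_{p,n}\big|\le CB/\ell$.*

*Proof.* Since $\mu_{p+1}(f_{p+1,t})=\eta_p(f_{p,t})/\eta_p(g_p)$ and $f_{t-1,t}=g_{t-1}$,
$$\bar W=\prod_{p=s}^{t-1}Y_p,\qquad Y_p=\frac{\eta_p(f_{p,t})}{\mu_p(f_{p,t})}.$$
Given the past, $Y_p$ is an average of $M$ i.i.d. variables of mean 1, which lie in $[1/\kappa,\kappa]$ by (1). Its conditional variance is $v(\mu_p,f_{p,t})/M\le\kappa/M$.

(i) For $y\ge1/\kappa$ we have $\log y\ge y-1-\kappa^2(y-1)^2/2$. The conditional mean of $\log Y_p$ therefore lies in $[-\kappa^3/(2M),0]$. Changing one particle at time $p$ changes $\log Y_p$ by at most $\kappa^2/M$. By the bounded differences inequality [16], its centred conditional moment generating function is at most $\exp\{\lambda^2\kappa^4/(8M)\}$. Successive conditioning gives (i). The same bound holds for the partial products $\Pi_p=\prod_{q=s}^{p-1}Y_q$.

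(ii) Here $d/M\le2/\ell$, so the first bound is immediate from (i). The second follows from Markov's inequality with $\lambda=\pm\ell/(4\kappa^4)$. Taking $\lambda=\pm\sqrt{M/d}$ gives $\|\log\bar W\|_r\le C_r\sqrt{d/M}$. The third bound then follows from $|\bar W-1|\le(1+\bar W)|\log\bar W|$.

(iii) Orthogonality of martingale increments gives
$$M\operatorname{Var}\bar W=\sum_{p=s}^{t-1}\mathbb E\big[\Pi_p^2\,v(\mu_p,f_{p,t})\big].\tag{13}$$
By the proof of (i), $1\le\mathbb E[\Pi_p^2]\le1+C/\ell$ and $\mathbb E[\Pi_p^4]\le C$. We next use the standard decomposition
$$\mu_p-\pi_p=\Phi_{s,p}(\mu_s)-\Phi_{s,p}(\pi_s)+\sum_{q=s}^{p-1}\big\{\Phi_{q,p}(\eta_q)-\Phi_{q,p}(\mu_q)\big\}.$$
Applied to $\varphi$, the $q$th summand equals $\eta_q(\psi)/\eta_q(f_{q,p})$, where $\psi=Q_{q,p}\big(\varphi-\Phi_{q,p}(\mu_q)(\varphi)\big)$. We have $\mu_q(\psi)=0$ and $|\psi|\le a\rho^{p-q}\operatorname{osc}(\varphi)f_{q,p}$. This summand therefore has $L^2$ norm at most $a\kappa\rho^{p-q}\operatorname{osc}(\varphi)/\sqrt M$, and so
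$$\|\mu_p(\varphi)-\pi_p(\varphi)\|_2\le C\big(M^{-1/2}+\rho^{p-s}\big)\operatorname{osc}(\varphi).$$

Rescale $f_{p,t}$ to take values in $[1,\kappa]$, and apply the last bound to it and to its square. Also, (2) with $\mu$ a point mass shows that $\log(f_{p,n}/f_{p,t})$ is within $a\kappa\rho^{t-p}$ of a constant. Together these give
$$\|v(\mu_p,f_{p,t})-v_{p,n}\|_2\le C\big(M^{-1/2}+\rho^{p-s}+\rho^{t-p}\big).$$
By Cauchy–Schwarz, the right side of (13) differs from $\sum_pv_{p,n}$ by at most $C(d/\ell+d/\sqrt M+1)\le CB/\ell$. $\square$

### 2.3. Parallel speed-up

A BPF with $N$ particles makes $nN$ calls, so perfect parallelisation would leave $nN/P$ calls per processor.

**Theorem 2.5.** *Let Assumption 1 hold. Let $n\to\infty$ with $N\asymp n$, $\sigma_n^2/N\to\sigma^2>0$ and $P=o(n/\log^2n)$. There are parameters $m,M,\ell$, depending only on $n,N,P$ and satisfying $mM\sim N$, for which (7) holds and the busiest processor makes at most*
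$$(1+o(1))\,nN/P$$
*calls in expectation, the pilot stage included. If $P=o(n/\log^3n)$, the parameters can be chosen so that this bound holds for every realisation.*

*Proof.* In the main stage a processor handles at most $\lceil n/(BP)\rceil$ blocks, each costing at most $(B+2\ell)mM$ calls. Its total in this stage is at most
$$\frac{nmM}P\Big(1+\frac{BP}n\Big)\Big(1+\frac{2\ell}B\Big).\tag{14}$$

The pilot stage is the same on all processors. It uses at most $\ell+3$ islands per block, and hence at most $4(\ell+3)nM$ calls. By Jensen's inequality and Lemma 2.4(ii), the expected number of trials in a block is at most
$$\mathbb E[1/\alpha]\le\mathbb E[\max(1,\tau/W')]\le1+4\,\mathbb E[1/\bar W']\le C.$$
The expected cost of the pilot is therefore at most $CnM$.

Put $\omega=n/(P\log^2n)$, which tends to infinity, and choose
$$\ell=\lceil\omega^{1/8}\log n\rceil,\qquad M=\lceil\omega^{1/2}\log^2n\rceil,\qquad m=\lceil N/M\rceil.$$
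Then $\ell/\log n\to\infty$, $\ell^2=o(M)$ and $MP=o(n)$. Theorem 2.2 applies, (14) equals $(1+o(1))nN/P$, and $nM=o(nN/P)$. For the last claim, use $\omega=n/(P\log^3n)$ instead, so that $\ell MP=o(n)$. $\square$

## 3. Common ancestor vs. independent particle filters

All main-stage islands of PIPF beyond the first block descend from one initial particle. We now show that a large family of this kind is unavoidable.

### 3.1. Error of an arbitrary unbiased estimate

Let $\mathbb X=\{0,1\}\times[0,1)$, with its uniform probability measure. We call the coordinates of a state $x$ its *bit* $b(x)$ and its *label*, and we fix $g_p(x)=1+b(x)$. Let $\mathcal M$ be the class of models in which $\pi_0$ and all $K_p(x,\cdot)$ have densities with values in $[1/2,2]$. These models satisfy Assumption 1 with common constants.

In the *test model* $\mathbb P_\theta$, the states are i.i.d., with Bernoulli$(\theta)$ bits and independent uniform labels. Its likelihood is $Z_n=(1+\theta)^n$, and it belongs to $\mathcal M$ for $\theta\in[1/4,3/4]$.

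A *simulation algorithm* makes a sequence of calls and returns a measurable function $\widehat Z$ of the answers and of its own random numbers. Each call draws, with fresh randomness, either from $\pi_0$ or from $K_p(x,\cdot)$, where $x$ is a state previously returned for time $p-1$. The choice of call may depend measurably on everything seen so far. A *family* consists of a draw from $\pi_0$ and all its descendants.

**Theorem 3.1.** *Consider a simulation algorithm that always creates at most $R$ families, each with at most $T$ members. Suppose that $\widehat Z$ is unbiased for $Z_n$ in every model of $\mathcal M$. Then $T\ge n$, and for all $\theta\in[1/4,3/4]$,*
$$\operatorname{Var}_\theta(\widehat Z/Z_n)\ge\frac{e^{n^2/(24T)}-1}R.\tag{15}$$
*If moreover $\widehat Z\ge0$, then*
$$\Big(\mathbb E_\theta\sqrt{\widehat Z/Z_n}\Big)^2\le R\,e^{-n^2/(128T)}.\tag{16}$$

A large variance alone could be caused by rare events. Inequality (16) is stronger in this respect: whenever its right side tends to zero, $\widehat Z/Z_n$ tends to zero in probability.

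*Proof.* Lemma 3.2 below gives $T\ge n$ and a function $u$ with $\mathbb E_\vartheta[u(S)]=(1+\vartheta)^n$ for $S\sim\operatorname{Bin}(T,\vartheta)$ and all $\vartheta\in(0,1)$. By that lemma and conditional Jensen's inequality,
$$\operatorname{Var}_\theta\widehat Z\ge\frac{\operatorname{Var}_\theta u(S)}R.$$
If $\widehat Z\ge0$, subadditivity of the square root also gives
$$\mathbb E_\theta\sqrt{\widehat Z}\le\sqrt R\;\mathbb E_\theta\sqrt{u(S)}.$$
We shall use the binomial likelihood ratio identity
$$\mathbb E_\theta\Big[\Big(\frac{d\mathbb P_\vartheta}{d\mathbb P_\theta}(S)\Big)^2\Big]=\Big(1+\frac{(\vartheta-\theta)^2}{\theta(1-\theta)}\Big)^T.\tag{17}$$

Take $\vartheta=\theta+d$ with $d=n/(12T)\le1/12$. Cauchy–Schwarz and (17) give
$$(1+\vartheta)^{2n}\le\mathbb E_\theta[u(S)^2]\,e^{6Td^2}.$$
Since $\log\{1+d/(1+\theta)\}\ge d/2$,
$$\mathbb E_\theta[u(S)^2]/Z_n^2\ge e^{nd-6Td^2}=e^{n^2/(24T)},$$
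which proves (15).

Now take $\vartheta=\theta-d$ with $d=n/(32T)$, so that $\vartheta(1-\vartheta)\ge1/8$. Cauchy–Schwarz under $\mathbb P_\vartheta$, and (17) with the parameters exchanged, give
$$\big(\mathbb E_\theta\sqrt{u(S)}\big)^2\le(1+\vartheta)^ne^{8Td^2}\le Z_ne^{-nd/2+8Td^2}=Z_ne^{-n^2/(128T)}.$$
This proves (16). $\square$

To state the lemma, we realise the test model with $R$ independent *tapes*, each holding $T$ i.i.d. Bernoulli$(\theta)$ bits. A call in the $r$th family is answered with the next unread bit of tape $r$ and a fresh uniform label. Let $S_r$ be the number of ones on the whole of tape $r$.

**Lemma 3.2.** *Under the hypotheses of Theorem 3.1, there is a function $u:\{0,\dots,T\}\to\mathbb R$ such that, for all $\theta\in(0,1)$,*
$$\mathbb E_\theta\big[\widehat Z\mid\text{the multiset }\{S_1,\dots,S_R\}\big]=\frac1R\sum_{r=1}^Ru(S_r),\qquad \mathbb E_\theta[u(S_1)]=(1+\theta)^n.$$
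*In particular, $T\ge n$. If $\widehat Z\ge0$, then $u\ge0$.*

*Proof.* Take as reference law $\mathbb P_{1/2}$, under which the answers $x_1,\dots,x_{RT}$ are i.i.d. uniform. Answers beyond the last call are ignored. A model with densities $k_p$ induces a law whose density with respect to $\mathbb P_{1/2}$ is a product with one factor for each call made. The factor is $k_0(x_i)$ for an initial draw, and $k_p(x,x_i)$ for a draw at time $p$ with parent $x$. By hypothesis, $\widehat Z$ is integrable under $\mathbb P_{1/2}$.

*Step 1: unbiasedness extends to all models with bounded densities.* Replace each bounded density $k_p$ by $1-\lambda+\lambda k_p$. Both $\mathbb E[\widehat Z]$ and $Z_n$ are then polynomials in $\lambda\in[0,1]$. They agree for small $\lambda$, where the model belongs to $\mathcal M$. Hence they agree at $\lambda=1$.

*Step 2: each family can be given a hidden type.* Fix distinct $\theta_0,\dots,\theta_T\in(0,1)$ and a probability vector $q=(q_0,\dots,q_T)$. Let $\beta_w$ be the Bernoulli$(\theta_w)$ mass function, and let $w_j(x)$ be the $j$th digit of the label of $x$ in base $T+1$. Consider the bounded densities
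$$k_0(x')=2(T+1)\,q_{w_j(x')}\,\beta_{w_j(x')}(b(x')),$$
$$k_p(x,x')=2(T+1)\,\mathbf 1\big(w_j(x')=w_j(x)\big)\,\beta_{w_j(x')}(b(x')).$$
In this model the $j$th digit is drawn from $q$ and then inherited, and it determines the law of the bits. By Step 1,
$$\sum_wq_w(1+\theta_w)^n=\mathbb E_{1/2}\Big[\widehat Z\prod_{\mathcal A}\sum_wq_w\prod_{i\in\mathcal A}2\beta_w(b(x_i))\,(T+1)\mathbf 1\big(w_j(x_i)=w\big)\Big],\tag{18}$$
where $\mathcal A$ ranges over the families created.

For any integrable $Y$, any fixed index set $I$ and any digits $e_i$,
$$\mathbb E_{1/2}\Big[Y\prod_{i\in I}(T+1)\mathbf 1\big(w_j(x_i)=e_i\big)\Big]\longrightarrow\mathbb E_{1/2}[Y]\qquad\text{as }j\to\infty.$$
Indeed, equality holds for large $j$ if $Y$ depends on the labels through finitely many digits. Such variables are dense in $L^1$, and the product is bounded uniformly in $j$.

Split (18) according to the finitely many possible families and bits, and let $j\to\infty$. We obtain
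$$\sum_wq_w(1+\theta_w)^n=\mathbb E_{1/2}\Big[\widehat Z\prod_{\mathcal A}\sum_wq_w\prod_{i\in\mathcal A}2\beta_w(b(x_i))\Big].\tag{19}$$
The right side is the expectation of $\widehat Z$ in a modified tape experiment. In it, each tape independently receives a type $w\sim q$ and is filled with Bernoulli$(\theta_w)$ bits, while the labels remain uniform.

*Step 3: uniqueness.* Given $(S_1,\dots,S_R)$, the ones on each tape are uniformly arranged, whatever the types. Thus $\mathbb E[\widehat Z\mid S_1,\dots,S_R]$ is a function of the counts that depends on neither $q$ nor the $\theta_w$. Let $\psi$ be its symmetrisation. Since the counts are i.i.d., $\psi$ is the conditional expectation of $\widehat Z$ given their multiset.

The laws $\nu_w=\operatorname{Bin}(T,\theta_w)$ form a basis of $\mathbb R^{T+1}$, by the Vandermonde determinant in the variables $\theta_w/(1-\theta_w)$. We may therefore choose $u$ with $\nu_w(u)=(1+\theta_w)^n$ for all $w$. Put
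$$\Delta(s_1,\dots,s_R)=\psi(s_1,\dots,s_R)-\frac1R\sum_{r=1}^Ru(s_r).$$
By (19), the homogeneous polynomial $\nu\mapsto\nu^{\otimes R}(\Delta)$ vanishes at every mixture $\sum_wq_w\nu_w$. It therefore vanishes on a cone with non-empty interior, and so it is zero. As $\Delta$ is symmetric, the coefficients of this polynomial are positive multiples of the values of $\Delta$. Hence $\Delta=0$.

It follows that $u(s)=\psi(s,\dots,s)$. So $u$ does not depend on the choice of the $\theta_w$, and it is non-negative if $\widehat Z$ is. Since $\theta_0$ was arbitrary, $\mathbb E_\theta[u(S_1)]=(1+\theta)^n$ for all $\theta\in(0,1)$. The left side is a polynomial in $\theta$ of degree at most $T$, so $T\ge n$. $\square$

### 3.2. Calls per processor

Call the processors *separate* if they make independent calls and each propagates only states that it generated itself. They may exchange weights or any other information, and their output may be combined in any way. If each makes at most $T$ calls, Theorem 3.1 applies with $R=PT$. A relative variance of at most $V$ then requires
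$$T\ge\frac{n^2}{24\log(1+VPT)}.$$
For fixed $V$ and polynomially many processors, this gives $T=\Omega(n^2/\log n)$.

The table shows, for $P=n$, the worst-case number of calls per processor needed for an unbiased estimate with relative variance bounded over $\mathcal M$.

| Setting | Calls per processor | Attained by |
|---|---|---|
| Separate processors | $\Theta(n^2/\log n)$ | IBPF |
| Common seed, no messages during the run | $O(n\log^3n)$ | PIPF |
| Unlimited communication | $\Theta(n)$ | BPF |

For the first row, Lemma 2.4(i) bounds the relative variance of IBPF by $e^{6\kappa^4n/M}/P$. It suffices to take $M=\lceil6\kappa^4n/\log n\rceil$.

For the second row, take $\ell=\lceil c^{-1}\log n\rceil$, $M=\ell^2$ and $m=\lceil n/M\rceil$ in (6) and (14). The pilot dominates the cost, with $O(n\log^3n)$ calls in the worst case and $O(n\log^2n)$ in expectation.

For the third row, the upper bound is Lemma 2.4(i) with $M=n$. The lower bound is the usual two-point argument. Applying (17) to all $L$ calls of an algorithm, exactly as in the proof of (15), gives $\mathbb E_\theta[(\widehat Z/Z_n)^2]\ge e^{n^2/(24L)}$. Thus $L=\Omega(n^2)$.

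## 4. PMCMC application

Let the model depend on a parameter $\theta$, and run PMMH with PIPF, using new seeds at every iteration. The common seed is broadcast together with the proposed parameter. The extended target is proportional to the prior times $\widehat Z_n$ times the law of all the simulated variables. By Theorem 2.1, its $(\theta,\widehat X)$-marginal is the exact joint posterior. A poor choice of $\ell$, or a failure of Assumption 1, can affect the efficiency but not the target.

By (3) and (7), PIPF and BPF have the same limiting log-likelihood noise at each parameter value where those limits apply. Tuning rules based on this limit, such as those of [8], therefore carry over. An elementary computation also gives a comparison at finite $n$. Let $\mathsf A$ be the stationary acceptance probability of PMMH, and let $\mathsf A_0$ be that of the chain with the same proposal and the exact likelihood.

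**Proposition 4.1.** *(i) Suppose that Assumption 1 holds uniformly in $\theta$. With PIPF, $N\ge n$ and $\ell\ge C\log n$, we have $\mathsf A\ge c\,\mathsf A_0$.*

*(ii) Consider the test models with any prior density on $[1/4,3/4]$ and any proposal density on that interval. Use any non-negative estimator that is unbiased over $\mathcal M$ and is computed by $P$ separate processors with at most $T$ calls each. Then $\mathsf A\le PT\,e^{-n^2/(128T)}$.*

*Proof.* Let $r(\theta,\theta')$ be the posterior density at $\theta$ times the proposal density from $\theta$ to $\theta'$. Let $W$ and $W'$ be independent likelihood estimates at $\theta$ and $\theta'$, normalised to have mean 1. Then
$$\mathsf A=\iint\mathbb E\big[\min\{r(\theta,\theta')W,\ r(\theta',\theta)W'\}\big]\,d\theta\,d\theta'.$$

For (i), the bound (6) controls the second moments of $W$ and $W'$. By Cauchy–Schwarz,
$$1=\mathbb E[WW']^2\le\mathbb E[\min(W,W')]\;\mathbb E[WW'(W+W')]\le C\,\mathbb E[\min(W,W')].$$
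The integrand is therefore at least $c\min\{r(\theta,\theta'),r(\theta',\theta)\}$, which integrates to $c\,\mathsf A_0$.

For (ii), bound the minimum by the geometric mean. Then apply (16) and $\iint\sqrt{r(\theta,\theta')r(\theta',\theta)}\,d\theta\,d\theta'\le1$. $\square$

Thus, with $n$ processors and a suitable budget of order $n\log^3n$ calls each, PIPF accepts at a constant fraction of the ideal rate. On the test models, every scheme covered by (ii) with that budget accepts with probability at most $\exp\{-\Omega(n/\log^3n)\}$.

These results concern the number of calls in models that forget. We have not optimised the constants or tested the algorithm numerically, and we do not know whether the logarithmic factors in the cost of the pilot are necessary.
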